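# Minimax LLM-Powered CPI Prediction from Error Correlation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online text scored by a large language model (LLM) can serve as a surrogate for the consumer price index (CPI). Fan, Lv, Sun and Wang (2025) showed that if the errors of the CPI and surrogate models have multiple correlation $\rho$ and are independent across months, the surrogate multiplies the forecast error variance by $1-\rho^2$ at every horizon. We ask how much of this gain is guaranteed by the correlation alone. We show that the minimax $h$-step error equals the value of an $h\times h$ semidefinite program. It is attained by a recursive ridge regression, MM-CPI, and a stationary Gaussian law is least favorable. No gain is guaranteed up to an explicit threshold, which is $\rho^2=a^2-a^{2h}$ for an AR(1) target with coefficient $a$. If surrogate errors are uncorrelated with past CPI errors, the threshold disappears, and the guaranteed long-horizon variance reduction is the distortion-rate function of the CPI process at rate $\log(1/\rho)$. For the price level, no $\rho<1$ guarantees any long-run efficiency gain. We also construct prediction intervals of nearly minimax length.

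*Running title*: MM-CPI

## 1 Introduction

Official inflation figures are costly and arrive slowly, while online text can be scored by an LLM every day. The LLM-CPI method of Fan et al. (2025) connects the two sources through their model errors. It fits an autoregression with exogenous variables (ARX) to the CPI and a vector autoregression to the LLM index, and uses the error of the second model to estimate the error of the first. Its efficiency relative to the ARX forecast is $1/(1-\rho^2)$, whatever the horizon.

The attraction of this approach is that it asks little of the LLM. The surrogate equation is offered only as a working model, and the same-month correlation can be checked from a plot of residuals. The efficiency formula, however, also uses independence of the joint errors across months. This is a strong condition on a black-box index. People may discuss a price change before it reaches the official figures, and they may react to last month's release.

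This leads to our question: *how much multi-step accuracy does the same-month error correlation guarantee by itself, and which forecast delivers it?* We answer both parts exactly, for every autoregression, horizon and correlation. We call the resulting forecast minimax LLM-CPI (MM-CPI).

Table 1 previews the answer for the four simulation designs of Fan et al. (2025). In three of them, the same target model and the same error covariance matrix are compatible with a surrogate that no method can use to improve a two-month or long-horizon forecast.

**Table 1.** Efficiency relative to the ARX forecast, computed in Section 4. "Echo-free" means that the surrogate error is uncorrelated with past CPI errors.

| Pairwise correlation | $\rho^2$ | Independent months | Guaranteed, $h=2$ | Guaranteed, $h\to\infty$ | Guaranteed if echo-free, $h\to\infty$ |
|---|---|---|---|---|---|
| 0.1 | 0.025 | 1.026 | 1 | 1 | 1.020 |
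| 0.2 | 0.086 | 1.094 | 1 | 1 | 1.071 |
| 0.3 | 0.169 | 1.203 | 1 | 1 | 1.151 |
| 0.4 | 0.267 | 1.364 | 1.039 | $\le 1.074$ | 1.261 |

### 1.1 Related works

Our question comes from the literature on machine-generated surrogates (Angelopoulos et al., 2023; McCaw et al., 2024). For time series, Rizvi et al. (2026) estimate a long-run mean, and Bobbia and Esstafa (2026) use correlated auxiliary innovations to estimate a short autoregression. In a static problem with known second moments, the best linear predictor is minimax; see Kessler and Taubinsky (2026) for a recent use with AI predictions. This is the case $h=1$ of our problem. Comparisons of direct and iterated forecasts (Marcellino et al., 2006; Somalwar et al., 2026) study particular predictors under a given law, whereas we optimize over both.

Our problem is also one of robust filtering. Vastola and Poor (1984) reduce minimax causal estimation to finding least favorable spectra. Doyle et al. (1994) and Lee et al. (2023) combine white noise with a disturbance of bounded power; the latter obtain coupled Riccati equations for a causal adversary. For Wasserstein ambiguity, Kargin et al. (2024) and Acciaio et al. (2026) derive semidefinite programs that grow with the length of the record, and Kargin et al. show that their steady-state filter is not rational. Our ambiguity set is different, since it fixes the law of the target and leaves its coupling with the surrogate free across months. It admits an exact program whose size does not depend on the record length, and an optimal filter of finite order.

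Several of our tools are borrowed. Optimizing over posterior covariances follows Tanaka et al. (2017). Our upper bound completes a square as in $H^\infty$ estimation (Hassibi et al., 1999) and covariance intersection (Julier and Uhlmann, 1997). Our lower bound uses the theorem of Nehari (1957) and Page (1970), and Theorem 3(b) is in the spirit of the simultaneous $L^2$ and $L^\infty$ bounds of Kaftal et al. (1992).

### 1.2 Our innovations

We first identify the minimax risk and a forecast attaining it. The upper bound comes from an inequality that holds for every sequence of surrogate values. The lower bound applies to all forecasts, including nonlinear ones that know the true law.

We then obtain explicit formulas for the threshold below which nothing is guaranteed, for the risk at high correlation, and for the long-horizon gain of echo-free surrogates. We also show that knowing the surrogate model to be correct improves the minimax risk by at most a factor $1+\rho^2$.

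Section 2 sets up the problem, Section 3 presents the method and its theory, and Section 4 gives numerical examples. Section 5 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Error correlation and multi-step forecasts

### 2.1 The target model and the surrogate

Following Fan et al. (2025), let the CPI $y_t$ and the surrogate $\mathbf y_t^S\in\mathbb R^K$ satisfy
$$
y_t=\sum_{l=1}^{q}\alpha_l y_{t-l}+\mathbf z_t^\top\boldsymbol\theta+\mathbf x_t^\top\boldsymbol\beta+\epsilon_t,\qquad
\mathbf y_t^S=\sum_{l=1}^{q'}\mathbf A_l^S\mathbf y_{t-l}^S+\mathbf B^S\mathbf x_t+\boldsymbol\epsilon_t^S. \tag{1}
$$
The covariates are nonrandom and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$. The second equation merely defines $\boldsymbol\epsilon_t^S$. Until Section 3.3, parameters are known and $\sigma=1$. For each $t$ we assume
$$
(\epsilon_t,(\boldsymbol\epsilon_t^S)^\top)^\top\sim N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\sigma^2&\Sigma_{TS}\\ \Sigma_{ST}&\Sigma_{SS}\end{pmatrix}\succ0. \tag{2}
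$$
Put $\boldsymbol\gamma=\Sigma_{SS}^{-1}\Sigma_{ST}$ and
$$
s_t=\boldsymbol\gamma^\top\boldsymbol\epsilon_t^S,\qquad e_t=\epsilon_t-s_t,\qquad \rho^2=\Sigma_{TS}\boldsymbol\gamma/\sigma^2,\qquad \tau^2=1-\rho^2,
$$
with $0<\rho<1$. Thus $s_t$ is the surrogate's estimate of $\epsilon_t$, and $\mathbb Ee_t^2=\sigma^2\tau^2$.

Let $\mathcal P$ be the set of all laws of $\{(\epsilon_t,\boldsymbol\epsilon_t^S)\}_{t\in\mathbb Z}$ under which the $\epsilon_t$ are i.i.d. and (2) holds for each $t$. Stationarity is not required. The *echo-free* subclass $\mathcal P^\circ$ also requires $\mathbb E(s_t\epsilon_{t-r})=0$ for all $t$ and all $r\ge1$.

As in LLM-CPI, an $h$-step forecast of $y_t$ uses the CPI up to month $t-h$ and the surrogate up to month $t$. It is therefore measurable with respect to
$$
\mathcal F_t=\sigma(\epsilon_j,\ j\le t-h;\ \boldsymbol\epsilon_j^S,\ j\le t).
$$
Write $A(z)=1-\sum_l\alpha_lz^l$ and $1/A(z)=\sum_r\psi_rz^r$. The ARX forecast $\hat y_t^a$, which ignores the surrogate, has error
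$$
W_t=y_t-\hat y_t^a=\psi^\top v_t,\qquad \psi=(\psi_0,\dots,\psi_{h-1})^\top,\quad v_t=(\epsilon_t,\dots,\epsilon_{t-h+1})^\top.
$$
We write any forecast as $\hat y_t^a+\hat W_t$ and evaluate it over rolling origins by
$$
R_n(\hat W,P)=\frac1n\sum_{t=1}^n\mathbb E_P(W_t-\hat W_t)^2.
$$
The ARX risk is $\|\psi\|^2$. With known parameters LLM-CPI uses $\hat W_t=\sum_{r<h}\psi_rs_{t-r}$, whose risk is $\tau^2\|\psi\|^2$ when months are independent.

### 2.2 An explosive example

Dependence between months matters even if both equations in (1) are correct. Let $y_t=ay_{t-1}+\epsilon_t$ be stationary with $0<\rho<a<1$, and put $\kappa=\rho/a$. Take
$$
y_t^S=\kappa(ay_t-y_{t-1})+\sqrt{1-\kappa^2}\,\eta_t,
$$
where $\eta_t$ is independent standard Gaussian white noise. Since $|(a-z)/(1-az)|=1$ on the unit circle, the $y_t^S$ are i.i.d. $N(0,1)$. Their covariances with $\epsilon_t$, $y_t$ and $y_{t-1}$ are $\rho$, $0$ and $-\kappa$.

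In the limit, the two-step estimator of LLM-CPI regresses $y_t$ on $(y_{t-1},y_t^S)$. The normal equations give
$$
\alpha^*=\frac{a}{1-\kappa^2(1-a^2)},\qquad \gamma^*=\kappa\alpha^*,
$$
so $\alpha^*>1$ whenever $\rho>a/\sqrt{1+a}$. The term $\eta_{t-h+1}$ alone contributes $\kappa^2(1-\kappa^2)(\alpha^*)^{2h}$ to the limiting $h$-step error variance. For $a=0.5$, $\rho=0.45$ and $h=15$, this exceeds $200$, while the ARX risk is below $4/3$.

Instability of least squares fits is a known phenomenon (Söderström and Stoica, 1981). The example does not contradict the theorems of Fan et al. (2025), whose independence assumption excludes it.

## 3 Minimax CPI prediction inference

### 3.1 A semidefinite program and the MM-CPI forecast

Let $\iota_0,\dots,\iota_{h-1}$ be the standard basis of $\mathbb R^h$. Let $N$ be the shift with $N\iota_r=\iota_{r+1}$ and $N\iota_{h-1}=0$, and define
$$
\Psi=\sum_{r<h}\psi_rN^r,\qquad \mathcal L(B)=\sum_{j<h}N^jB(N^\top)^j,\qquad \|v\|_B^2=v^\top Bv.
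$$
Our central quantity is the following maximum over symmetric matrices:
$$
V_h=\max\{\psi^\top\Gamma\psi:\ N^\top\Gamma N\preceq\Gamma\preceq I,\ \ \Gamma_{00}\le\tau^2\}. \tag{3}
$$
One may think of $\Gamma$ as the covariance of $v_t$ given $\mathcal F_t$. The constraints then say that information accumulates, that conditioning reduces variance, and that $s_t$ is available. The dual program is
$$
V_h=\min\{\lambda\tau^2+\operatorname{tr}Y:\ \lambda\ge0,\ Y\succeq0,\ X:=\lambda I+\mathcal L(Y)-\Psi\Psi^\top\succeq0\}. \tag{4}
$$

Fix a solution of (4). Starting from $\hat v_0=0$, MM-CPI computes
$$
\hat v_t=\arg\min_{v}\Big\{\|N^\top v+\epsilon_{t-h}\iota_{h-1}-\hat v_{t-1}\|_X^2+\lambda(\iota_0^\top v-s_t)^2+\|v\|_Y^2\Big\},\qquad \hat W_t^{MM}=\psi^\top\hat v_t, \tag{5}
$$
taking the minimizer of least norm if there are several. The first term reconciles last month's estimate with the newly released CPI. The second brings in the surrogate, and the third is a ridge penalty.

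### 3.2 Theoretical justifications of MM-CPI

**Theorem 1.** *(a) For every $P\in\mathcal P$ and $n\ge1$,*
$$
R_n(\hat W^{MM},P)\le V_h+\operatorname{tr}(X)/n.
$$
*(b) There is a stationary Gaussian law $P^*\in\mathcal P$ under which $\operatorname{Var}(W_t\mid\mathcal F_t)=V_h$ for all $t$. Consequently,*
$$
\lim_{n\to\infty}\ \inf_{\hat W}\ \sup_{P\in\mathcal P}R_n(\hat W,P)=V_h.
$$

The efficiency guaranteed by the correlation is therefore $\|\psi\|^2/V_h$. Estimating the lagged correlations cannot improve this guarantee, because part (b) covers forecasts that know $P^*$. The proof of (a) uses only that the $\epsilon_t$ are orthonormal and that $n^{-1}\sum_t\mathbb Ee_t^2\le\tau^2$. It thus also covers biased, drifting and non-Gaussian surrogates.

Standard online aggregation shows that one can have this guarantee and still keep the full gain when months are independent.

**Corollary 1.** *Let $\hat W'$ be any forecast, for instance LLM-CPI. For each $n\ge2$ there is a forecast $\bar W$ such that, uniformly over $P\in\mathcal P$,*
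$$
R_n(\bar W,P)\le\min\{V_h,\ R_n(\hat W',P)\}+O(n^{-1}\log n).
$$

We next evaluate (3) at low and high correlation. Let $p(z)=\sum_{r<h}\psi_rz^r$. Let $\tilde p$ be the real polynomial that has $|\tilde p|=|p|$ on the unit circle, no zeros in the open unit disc, and $\tilde p(0)>0$. Define
$$
g=\{\tilde p(N)^\top\}^{-1}\psi,\qquad \rho_h^2=1-\|g\|^2. \tag{6}
$$
We call $A$ *stable* if it has no zeros in the closed unit disc, and write $\|\Psi\|$ for the spectral norm.

**Theorem 2.** *(a) $V_h=\|\psi\|^2$ if and only if $\rho\le\rho_h$. For $\rho>\rho_h$,*
$$
1<\frac{\|\psi\|^2}{V_h}\le\frac{1-\rho_h^2}{1-\rho^2}.
$$
*(b) $V_h\le\tau^2\|\Psi\|^2$. Equality holds if $\rho^2\ge1-1/h$, and also if $h=2$ and $\rho\ge1/2$.*

*(c) For an AR(1) target with $|a|\le1$, we have $\rho_h^2=a^2-a^{2h}$. If $\rho\le|a|-|a|^{2h-1}$, then $W_t$ is independent of $\mathcal F_t$ under a law in $\mathcal P$ with i.i.d. surrogate errors.*

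*(d) If $A$ is stable, then*
$$
\lim_{h\to\infty}\rho_h^2=\sum_{k=1}^q\Big(\sum_{l=k}^q\alpha_l\psi_{l-k}\Big)^2\ \ge\ \alpha_q^2.
$$

Every stable target with $\alpha_q\neq0$ thus has a positive threshold at long horizons. For $a=0.9$ and $h=12$, we get $\rho_h^2\approx0.73$. A surrogate that explains 70% of the monthly error variance can then be useless for the twelve-month forecast.

We now turn to echo-free surrogates. Let
$$
V_h^\circ=\max\{\psi^\top\Gamma\psi:\ N^\top\Gamma N\preceq\Gamma\preceq I-\rho^2\iota_0\iota_0^\top\}. \tag{7}
$$
Below, $\int$ denotes the average over the unit circle.

**Theorem 3.** *(a) The limiting minimax risk over $\mathcal P^\circ$ is $V_h^\circ$. Some least favorable law is stationary Gaussian and has i.i.d. surrogate errors.*

*(b) $V_h/(1+\rho^2)\le V_h^\circ\le\min\{V_h,\ \|\psi\|^2-\rho^2\}$.*

*(c) Let $A$ be stable and $f=|A|^{-2}$, and define $\mu$ by $\int\log\min(f,\mu)=\log\rho^2$. Then*
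$$
\lim_{h\to\infty}\big(\|\psi\|^2-V_h^\circ\big)=\int\min(f,\mu). \tag{8}
$$
*The limit equals $\rho^2$ when $\rho^2\le\min f$.*

*(d) Let $A$ be stable, and let the $\psi_r$ instead be the Taylor coefficients of $1/\{(1-z)A(z)\}$. Then $\|\psi\|^2-V_h^\circ$ is bounded in $h$, while $\|\psi\|^2\sim h/A(1)^2$. For $A=1$, a bound is $2\rho^2/(1-\rho^2)$.*

By (a) and (b), correct specification of the surrogate model lowers the minimax risk by at most a factor $1+\rho^2$. The right side of (8) is the Gaussian distortion-rate function (Kolmogorov, 1956) at rate $\log(1/\rho)$. It usually measures the variance that remains after compression, whereas here it measures the variance that must be explained.

The weights in (d) are those of a unit-root target. They are also those of cumulative inflation $y_{t-h+1}+\dots+y_t$ under a stable target, which measures the change in the price level. In both cases the guaranteed efficiency tends to one for every $\rho<1$, even with a correctly specified, echo-free surrogate.

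### 3.3 CPI prediction inference via MM-CPI

In practice the parameters are estimated from $T$ months of data. In view of Section 2.2, the two equations in (1) should be fitted separately, and $\Sigma$ estimated from their residuals.

To make the weights continuous in the parameters, fix $\delta>0$ and add $\delta(\lambda^2+\|Y\|_F^2)$ to the objective in (4). Denote the minimizer by $(\lambda_\delta,Y_\delta')$, and put
$$
Y_\delta=Y_\delta'+\delta I,\qquad V_{h,\delta}=\lambda_\delta\tau^2+\operatorname{tr}Y_\delta.
$$
This pair is feasible in (4), and comparison with a solution of (4) gives $V_h\le V_{h,\delta}\le V_h+O(\delta)$. Run (5) from a fixed starting month, with the estimated versions of these weights and with residuals in place of errors. Let $\hat y_{T+h}$ be the resulting forecast, and define
$$
\operatorname{PI}=\big[\hat y_{T+h}\pm|z_{\alpha/2}|\,\hat\sigma\,\hat V_{h,\delta}^{1/2}\big],
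$$
where $z_{\alpha/2}$ is the standard normal quantile.

**Theorem 4.** *Assume that $P\in\mathcal P$ is stationary Gaussian, the covariates are bounded, $\sup_t\mathbb E(y_t^2+\|\mathbf y_t^S\|^2)<\infty$, and the parameters in (1) and (2) are estimated consistently. Then*
$$
\liminf_{T\to\infty}\mathbb P(y_{T+h}\in\operatorname{PI})\ge1-\alpha,
$$
*and the length of $\operatorname{PI}$ converges in probability to $2|z_{\alpha/2}|\sigma V_{h,\delta}^{1/2}$. Under $P^*$, every $\mathcal F_{T+h}$-measurable interval with coverage at least $1-\alpha$ has expected length at least $2|z_{\alpha/2}|\sigma V_h^{1/2}$.*

## 4 Numerical examples

The numbers in this section are evaluations of the formulas above. The design of Fan et al. (2025) has $(\alpha_1,\alpha_2)=(0.5,-0.3)$, $K=3$, and unit-variance errors with common pairwise correlation $c$. Hence $\rho^2=3c^2/(1+2c)$.

Formula (6) gives $\rho_h^2=0.188,\ 0.182,\ 0.204,\ 0.212$ for $h=2,3,4,8$. By Theorem 2(d) the limit is $0.35^2+0.3^2=0.2125$. The designs with $c\le0.3$ lie below all these values. For $c=0.4$, Theorem 2(a) bounds the long-horizon efficiency by $0.7875/(11/15)\approx1.074$.

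For $c=0.4$ and $h=2$, Theorem 2(b) applies with $\|\Psi\|^2\approx1.640$. It gives $V_2\approx1.203$, against an ARX risk of $1.25$. Here $Y=0$, and for $t\ge2$ the recursion (5) becomes
$$
\hat W_t^{MM}=s_t+0.5\,m_t,\qquad m_t=s_{t-1}+\|\Psi\|^{-1}(\epsilon_{t-2}-m_{t-1}).
$$
LLM-CPI uses $m_t=s_{t-1}$. MM-CPI corrects this by about 78% of its most recently observed mistake.

Finally, $\int f\approx1.2897$ and $\min f=1.8^{-2}\approx0.309$, which exceeds $\rho^2$ in all four designs. Theorem 3(c) gives the last column of Table 1 as $1.2897/(1.2897-\rho^2)$.

## 5 Discussions

We have determined the multi-step accuracy that a same-month error correlation guarantees, together with a forecast attaining it. The guarantee depends strongly on the dynamics of the target. Theorem 3 suggests a useful diagnostic: the correlation of the surrogate error with *past* CPI errors, whose absence already secures a positive gain.

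Some problems remain. If the surrogate errors are known to be i.i.d. but may echo past CPI errors, we show only that the minimax risk lies in $[V_h^\circ,V_h]$. For nonstationary laws our upper bounds concern the average over forecast origins, and not each origin separately. We have also not quantified finite-sample estimation error or tested MM-CPI on real data.

## References

Acciaio, B., S. Hou, and E. Kolleck (2026). Distributionally robust Kalman filter under adapted Wasserstein ambiguity. arXiv:2612.42931.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023). Prediction-powered inference. *Science* 382, 669–674.

Bobbia, B. and Y. Esstafa (2026). Estimating a short autoregression with longer auxiliary series. arXiv:2612.17743.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Doyle, J., K. Zhou, K. Glover, and B. Bodenheimer (1994). Mixed $H_2$ and $H_\infty$ performance objectives II: Optimal control. *IEEE Trans. Automat. Control* 39, 1575–1587.

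Fan, Y., J. Lv, A. Sun, and Y. Wang (2025). LLM-powered CPI prediction inference with online text time series. arXiv:2506.09516.

Hassibi, B., A. H. Sayed, and T. Kailath (1999). *Indefinite-Quadratic Estimation and Control*. SIAM.

Julier, S. J. and J. K. Uhlmann (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *Proc. American Control Conference*.

Kaftal, V., D. Larson, and G. Weiss (1992). Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.* 107, 387–401.

Kargin, T., J. Hajar, V. Malik, and B. Hassibi (2024). Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837.

Kessler, R. and D. Taubinsky (2026). Forecast information: A practitioner's guide to incorporating AI predictions into empirical measurement. arXiv:2612.02894.

Kolmogorov, A. N. (1956). On the Shannon theory of information transmission in the case of continuous signals. *IRE Trans. Inform. Theory* 2, 102–108.

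Lee, B. D., T. T. C. K. Zhang, H. Hassani, and N. Matni (2023). Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415.

Marcellino, M., J. H. Stock, and M. W. Watson (2006). A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series. *J. Econometrics* 135, 499–526.

McCaw, Z. R., J. Gao, X. Lin, and J. Gronsbell (2024). Synthetic surrogates improve power for genome-wide association studies of partially missing phenotypes in population biobanks. *Nature Genetics* 56, 1527–1536.

Nehari, Z. (1957). On bounded bilinear forms. *Ann. of Math.* 65, 153–162.

Page, L. B. (1970). Bounded and compact vectorial Hankel operators. *Trans. Amer. Math. Soc.* 150, 529–539.

Rizvi, S., D. Burt, V. Srinivasan, R. Berlinghieri, S. Del Col, and T. Broderick (2026). Prediction-powered inference for time series across space. arXiv:2610.08715.

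Söderström, T. and P. Stoica (1981). On the stability of dynamic models obtained by least-squares identification. *IEEE Trans. Automat. Control* 26, 575–577.

Somalwar, A., B. D. Lee, G. J. Pappas, and N. Matni (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.

Tanaka, T., K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter (2017). Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Automat. Control* 62, 1896–1910.

Vastola, K. S. and H. V. Poor (1984). Robust Wiener–Kolmogorov theory. *IEEE Trans. Inform. Theory* 30, 316–327.

Weinberger, M. J. and E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* 48, 1959–1976.

---

# Supplementary Material

## A Proofs of main results

Throughout, $L$ is the lag operator. The proofs of Theorem 1 and Theorem 3(a,b) apply to any weight vector with $\psi_0=1$.

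### A.1 Proof of Theorem 1

**Duality.** Put $Q=\Gamma-N^\top\Gamma N$. Since $N^h=0$, we have $\Gamma=\mathcal L^*(Q)$, where $\mathcal L^*$ is the adjoint of $\mathcal L$. That is,
$$
\Gamma_{rr'}=\sum_{j\ge0}Q_{r+j,r'+j}, \tag{A.1}
$$
with entries out of range set to zero. Hence $\Gamma_{00}=\operatorname{tr}Q$ and $\psi^\top\Gamma\psi=\operatorname{tr}(\Psi\Psi^\top Q)$, and $Q\succeq0$ implies $\Gamma\succeq0$. Program (3) therefore maximizes a linear function over the compact set
$$
\{Q\succeq0:\ \operatorname{tr}Q\le\tau^2,\ \mathcal L^*(Q)\preceq I\}.
$$
A small multiple of $I$ is strictly feasible. Slater's theorem gives (4), with the minimum attained.

**Upper bound.** We prove a slightly more general inequality for later use.

**Lemma 1.** *Let $Y,Z\succeq0$ satisfy $X:=\mathcal L(Y+Z-\psi\psi^\top)\succeq0$. Let $\hat v_0=0$ and let $\hat v_t$ minimize*
$$
J_t(v)=\|N^\top v+\epsilon_{t-h}\iota_{h-1}-\hat v_{t-1}\|_X^2+\|v-s_t\iota_0\|_Z^2+\|v\|_Y^2.
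$$
*Then, for all real sequences $(\epsilon_t)$ and $(s_t)$,*
$$
\sum_{t=1}^n(W_t-\psi^\top\hat v_t)^2\le\|v_0\|_X^2+\sum_{t=1}^n\big(\|v_t-s_t\iota_0\|_Z^2+\|v_t\|_Y^2\big).
$$

*Proof.* The definition of $X$ gives $X-NXN^\top=Y+Z-\psi\psi^\top$. So the quadratic part of $J_t$ has matrix
$$
M=NXN^\top+Z+Y=X+\psi\psi^\top.
$$
A nonnegative quadratic attains its minimum, and
$$
J_t(v)=J_t(\hat v_t)+\|v-\hat v_t\|_M^2. \tag{A.2}
$$
Put $d_t=v_t-\hat v_t$. Since $N^\top v_t+\epsilon_{t-h}\iota_{h-1}=v_{t-1}$, taking $v=v_t$ in (A.2) yields
$$
\|d_t\|_X^2+(\psi^\top d_t)^2\le J_t(v_t)=\|d_{t-1}\|_X^2+\|v_t-s_t\iota_0\|_Z^2+\|v_t\|_Y^2.
$$
Summing over $t$ proves the lemma. ∎

For part (a), take $Z=\lambda\iota_0\iota_0^\top$. Since $\mathcal L(\iota_0\iota_0^\top)=I$ and $\mathcal L(\psi\psi^\top)=\Psi\Psi^\top$, the recursion is (5). Taking expectations gives
$$
nR_n(\hat W^{MM},P)\le\operatorname{tr}X+n(\lambda\tau^2+\operatorname{tr}Y). \tag{A.3}
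$$

**Lower bound.** We use the following form of the Nehari–Page theorem.

*Let $\mathbf g_0,\dots,\mathbf g_{h-1}\in\mathbb R^k$ and $\mathbf g_j=0$ for $j\ge h$. If the block Hankel matrix $H=(\mathbf g_{i+j})_{i,j\ge0}$ has norm at most one, there are vectors $\mathbf g_j$, $j<0$, such that $\sum_{j\in\mathbb Z}\mathbf g_jz^j$ is the Fourier series of a function $G$ with $\|G(z)\|\le1$ almost everywhere on the unit circle.*

Averaging $G(z)$ with $\overline{G(\bar z)}$ makes all the coefficients real.

Suppose that $N^\top\Gamma N\preceq\Gamma\preceq I$, and factor $Q$ as $Q_{rr'}=\mathbf g_r^\top\mathbf g_{r'}$. By (A.1), $H^\top H$ is $\Gamma$ padded with zeros, so the theorem applies. Let $\xi_t$ be i.i.d. $N(0,I_k)$. Let $\eta_t$ be an independent centered stationary Gaussian sequence with spectral density $1-\|G\|^2$. Then
$$
\epsilon_t=\sum_{j=-\infty}^{h-1}\mathbf g_j^\top\xi_{t+j}+\eta_t \tag{A.4}
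$$
has spectral density one, so the $\epsilon_t$ are i.i.d. $N(0,1)$.

Apply this construction to a maximizer $\Gamma$ of (3). We may assume $\Gamma_{00}=\tau^2$, because moving $\Gamma$ towards $I$ preserves the matrix inequalities and does not decrease the objective. Define
$$
e_t=\sum_{j=0}^{h-1}\mathbf g_j^\top\xi_{t+j},\qquad s_t=\epsilon_t-e_t.
$$
These variables are independent, with variances $\tau^2$ and $\rho^2$. Put
$$
\boldsymbol\epsilon_t^S=\rho^{-2}\Sigma_{ST}s_t+\mathbf n_t, \tag{A.5}
$$
where the $\mathbf n_t$ are i.i.d. $N(0,\Sigma_{SS}-\rho^{-2}\Sigma_{ST}\Sigma_{TS})$ and independent of everything else. This covariance matrix is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $\boldsymbol\gamma$. Thus $\boldsymbol\gamma^\top\boldsymbol\epsilon_t^S=s_t$ and (2) holds. This defines $P^*\in\mathcal P$.

Let $\mathcal G_t$ be generated by $\{\xi_j:j<t\}$ and the whole sequences $\eta$ and $\mathbf n$. By (A.4) and (A.5), $\mathcal F_t\subset\mathcal G_t$. Moreover, for $0\le r<h$,
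$$
\epsilon_{t-r}-\mathbb E(\epsilon_{t-r}\mid\mathcal G_t)=\sum_{j\ge0}\mathbf g_{r+j}^\top\xi_{t+j}.
$$
So $\operatorname{Cov}(v_t\mid\mathcal G_t)=\Gamma$ by (A.1). The variance of $W_t$ given $\mathcal F_t$ is a constant by stationarity and Gaussianity. It is at least $\psi^\top\Gamma\psi=V_h$, and letting $n\to\infty$ in (a) shows that it is at most $V_h$. ∎

### A.2 Proof of Corollary 1

For two forecasts and outcomes in $[-b,b]$, the exponentially weighted average with rate $1/(8b^2)$ has total squared loss at most $8b^2\log2$ above that of the better forecast (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Take $b=2\|\psi\|\sqrt{\log n}$, and clip $W_t$, $\hat W_t^{MM}$ and $\hat W_t'$ to $[-b,b]$. Following Weinberger and Ordentlich (2002), aggregate separately on each residue class of $t$ modulo $h$. The resulting forecast $\bar W_t$ is $\mathcal F_t$-measurable, and its total excess loss on the clipped outcomes is at most $8hb^2\log2$.

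Clipping both the outcome and a forecast does not increase their distance. Restoring the outcome increases the loss of $\bar W_t$ by at most $4b\Delta_t+\Delta_t^2$, where $\Delta_t=(|W_t|-b)_+$. Since $W_t\sim N(0,\|\psi\|^2)$, this has expectation $O(n^{-1})$. Theorem 1(a) completes the proof. ∎

### A.3 Proof of Theorem 2

**(a)** The sequence $W_t$ has spectral density $|\tilde p|^2$, and $\tilde p(z)=\sum_j\tilde\psi_jz^j$ is outer. The Wold decomposition in reversed time gives i.i.d. $N(0,1)$ variables $\zeta_t$ with
$$
W_t=\sum_{j}\tilde\psi_j\zeta_{t+j},\qquad \mathcal H_t:=\overline{\operatorname{span}}\{W_j:j\ge t\}=\overline{\operatorname{span}}\{\zeta_j:j\ge t\}.
$$
Put $g_j=\mathbb E(\epsilon_t\zeta_{t+j})$. Then $g_j=0$ for $j\ge h$, because $\epsilon_t\perp\mathcal H_{t+h}$. For $0\le r<h$,
$$
\psi_r=\mathbb E(\epsilon_tW_{t+r})=\sum_j\tilde\psi_jg_{r+j}.
$$
Hence $(g_0,\dots,g_{h-1})^\top$ is the vector $g$ in (6). The projection of $\epsilon_t$ on $\mathcal H_t$ has variance $\|g\|^2\le1$.

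Let $\Gamma^\dagger$ be the covariance of the projection of $v_t$ on $\mathcal H_t$. Then $\Gamma^\dagger\preceq I$ and $\Gamma^\dagger_{rr'}=\sum_{j\ge0}g_{r+j}g_{r'+j}$. It follows that
$$
\Gamma^\dagger-N^\top\Gamma^\dagger N=gg^\top,\qquad \Gamma_{00}^\dagger=\|g\|^2,\qquad \psi^\top\Gamma^\dagger\psi=\|\psi\|^2,
$$
the last because $W_t\in\mathcal H_t$. The matrix $\min(1,\tau^2/\|g\|^2)\,\Gamma^\dagger$ is feasible in (3), so
$$
\|\psi\|^2\min(1,\tau^2/\|g\|^2)\le V_h\le\|\psi\|^2.
$$
This proves sufficiency and the upper bound on efficiency.

Conversely, suppose that $V_h=\|\psi\|^2$. Under $P^*$ we then have $\mathbb E(W_j\mid\mathcal F_j)=0$ for all $j$, so $s_t\perp\mathcal H_t$. Thus $e_t$ and $\epsilon_t$ have the same projection on $\mathcal H_t$, and $\tau^2\ge\|g\|^2$.

**(b)** The pair $(\lambda,Y)=(\|\Psi\|^2,0)$ is feasible in (4), which gives the inequality. Let $w$ be a unit leading eigenvector of $\Psi\Psi^\top$, and let $\Gamma=\mathcal L^*(\tau^2ww^\top)$. Its objective value is $\tau^2\|\Psi\|^2$, and only the constraint $\Gamma\preceq I$ needs checking.

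By (A.1), $\operatorname{tr}\Gamma\le h\tau^2$, which settles the first case. For $h=2$, put $d=\Gamma_{11}$. Then $\Gamma_{01}^2=d(\tau^2-d)$, so
$$
\det(I-\Gamma)=\rho^2-d+d^2\ge\rho^2-1/4.
$$
Since $(I-\Gamma)_{00}=\rho^2>0$, this settles the second case.

**(c)** For an AR(1) target, $p(z)=(1-a^hz^h)/(1-az)$ has no zeros in the open disc. Hence $\tilde p=p$ and $p(N)^{-1}=I-aN$. This gives $g_j=a^j(1-a^2)$ for $0\le j\le h-2$ and $g_{h-1}=a^{h-1}$. Therefore $\|g\|^2=1-a^2+a^{2h}$.

The identity $\mathbb E(\epsilon_tW_{t-1})=0$ gives
$$
g_{-1}=-\sum_{j=1}^{h-1}a^jg_{j-1}=-(a-a^{2h-1}).
$$
If $\rho\le|g_{-1}|$, let $u_t$ be $(\rho/g_{-1})\zeta_{t-1}$ plus independent Gaussian white noise that brings its variance to one. The $u_t$ are i.i.d. and $\mathbb E(u_t\epsilon_t)=\rho$. Use $s_t=\rho u_t$ in (A.5). All the variables generating $\mathcal F_t$ are then uncorrelated with $W_t$, and joint Gaussianity gives independence.

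**(d)** As $h\to\infty$, $p\to1/A$ uniformly on the closed disc. So for large $h$ we have $\tilde p=p$ and $g=A(N)^\top\psi$. This vector converges in $\ell^2$ to the sequence of Fourier coefficients of $A(\bar z)/A(z)$ with nonnegative index. The only other nonzero coefficients have index $-k$, $1\le k\le q$, and equal $-\sum_{l=k}^q\alpha_l\psi_{l-k}$. The function has modulus one, so Parseval's identity gives the limit. ∎

### A.4 Proof of Theorem 3

**(a)** Put $D=I-\rho^2\iota_0\iota_0^\top\succ0$. As in Section A.1, duality gives
$$
V_h^\circ=\min\{\operatorname{tr}(ZD):\ Z\succeq0,\ \mathcal L(Z-\psi\psi^\top)\succeq0\}.
$$
Under any echo-free law, $v_t-s_t\iota_0$ has second moment matrix $D$. Lemma 1, with $Y=0$ and an optimal $Z$, therefore gives a forecast with $R_n\le V_h^\circ+O(n^{-1})$ uniformly on $\mathcal P^\circ$.

For the lower bound, let $\Gamma$ solve (7), and factor its $Q$ with vectors $\mathbf g_r$. Append to $\mathbf g_r$ a coordinate equal to $\rho$ for $r=0$ and to zero for $r>0$. The enlarged vectors correspond through (A.1) to $\Gamma+\rho^2\iota_0\iota_0^\top\preceq I$, so (A.4) applies to them. Writing the enlarged noise as $(\xi_t,u_t)$, we obtain
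$$
\epsilon_t=\sum_{j=-\infty}^{h-1}\mathbf g_j^\top\xi_{t+j}+\phi(L)u_t+\eta_t. \tag{A.6}
$$
Here $\phi$ is analytic in the disc, $|\phi|\le1$ and $\phi(0)=\rho$.

Take $s_t=\rho u_t$ in (A.5). The resulting law is echo-free and has i.i.d. surrogate errors. Add the whole sequence $u$ to $\mathcal G_t$. As before, $\mathcal F_t\subset\mathcal G_t$ and $\operatorname{Cov}(v_t\mid\mathcal G_t)=\Gamma$. Every forecast thus has risk at least $V_h^\circ$.

**(b)** The upper bounds follow from (7) and $\psi_0=1$. For the lower bound, let $\Gamma$ solve (3) and put $c=1/(1+\rho^2)$. By convexity, $(1-cx)^{-1}\le1+x/\rho^2$ on $[0,1]$. Hence
$$
\rho^2\iota_0^\top(I-c\Gamma)^{-1}\iota_0\le\rho^2+\Gamma_{00}\le1.
$$
This is equivalent to $c\Gamma\preceq D$. So $c\Gamma$ is feasible in (7).

**(c)** Stability gives $\int\log f=0$. The function $m(\mu)=\int\log\min(f,\mu)$ increases continuously and strictly from $-\infty$ to $0$ on $(0,\max f]$. Thus $\mu$ is well defined, and $\mu=\rho^2$ if $\rho^2\le\min f$.

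Under the law (A.6), the forecast $p(L)\phi(L)u_t$ has risk $\|\psi\|^2-\int|p\phi|^2$. Since $|\phi|\le1$ and $|p|^2\to f$ uniformly,
$$
\|\psi\|^2-V_h^\circ\ge\int f|\phi|^2-o(1).
$$
On $(0,1]$, the function $x\mapsto fx-\mu\log x$ is minimized at $x^*=\min(1,\mu/f)$. Jensen's inequality for analytic functions gives $\int\log|\phi|^2\ge\log\rho^2=\int\log x^*$. Therefore
$$
\int f|\phi|^2\ge\int fx^*+\mu\int(\log|\phi|^2-\log x^*)\ge\int\min(f,\mu).
$$

For the reverse inequality, let $\phi$ and $\chi$ be any bounded analytic functions with real coefficients such that $\phi(0)=\rho$ and $|\phi|^2+|\chi|^2=1$ on the circle. Let $u$ and $\eta$ be independent standard Gaussian white noises. The choice $\epsilon_t=\phi(L)u_t+\chi(L)\eta_t$ and $s_t=\rho u_t$ defines an echo-free law through (A.5). Under this law, $\eta_{t-h+1},\dots,\eta_t$ are independent of $\mathcal F_t$ and of the remaining terms of $W_t$. By part (a),
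$$
V_h^\circ\ge\sum_{r<h}\big([z^r]\,p\chi\big)^2, \tag{A.7}
$$
where $[z^r]$ extracts a Taylor coefficient.

For $0<\delta<\tau^2$, define $\mu_\delta$ by $m(\mu_\delta)=\log\{\rho^2/(1-\delta)\}$, and put $x_\delta=(1-\delta)\min(1,\mu_\delta/f)$. Both $x_\delta$ and $1-x_\delta$ are bounded away from zero and invariant under $z\mapsto\bar z$. They are therefore the squared moduli of outer functions $\phi$ and $\chi$ with real coefficients, where
$$
\phi(0)=\exp\Big(\tfrac12\int\log x_\delta\Big)=\rho.
$$
The first $h$ coefficients of $p\chi$ are those of $\chi/A$, so the right side of (A.7) tends to $\int f(1-x_\delta)$. Hence $\limsup_h(\|\psi\|^2-V_h^\circ)\le\int fx_\delta$. Letting $\delta\to0$ proves (8).

**(d)** In (A.7), take
$$
\phi(z)=\frac{\rho(1-z)}{1-\rho^2z},\qquad \chi(z)=\frac{1-\rho^2}{1-\rho^2z},
$$
which satisfy $|\phi|^2+|\chi|^2=1$ on the circle. For $r<h$ we have $[z^r]\,p\chi=\psi_r-k_r$, where
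$$
\sum_rk_rz^r=\frac{\rho^2}{A(z)(1-\rho^2z)}.
$$
The $k_r$ are absolutely summable and $\psi_r\to1/A(1)$. Thus $\|\psi\|^2\sim h/A(1)^2$, and
$$
0\le\|\psi\|^2-V_h^\circ\le2\sup_r|\psi_r|\sum_r|k_r|.
$$
For $A=1$, the right side is $2\rho^2/(1-\rho^2)$. ∎

### A.5 Proof of Theorem 4

We first show that the regularized weights are continuous in $(\psi,\tau)$. The minimizer is unique by strict convexity. If $(\lambda,Y)$ is feasible at $\psi$, then $(\lambda+\|\Psi'\Psi'^\top-\Psi\Psi^\top\|,Y)$ is feasible at $\psi'$. Along a convergent sequence of parameters, the minimizers are therefore bounded, and every limit point is feasible and optimal at the limit. This proves continuity, and hence the claim about the length.

With the regularized weights, $X\succeq\delta I$ and $Y_\delta\succeq\delta I$. Recursion (5) takes the form
$$
\hat v_t=F\hat v_{t-1}+B(s_t,\epsilon_{t-h})^\top,
$$
where $F$ and $B$ are continuous in the parameters. Apply (A.2) at $v=0$, with zero inputs and previous state $w$. This gives
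$$
\|w\|_X^2\ge\delta\|Fw\|^2+\|Fw\|_X^2,
$$
so $F$ is a strict contraction in the norm $\|\cdot\|_X$. With known parameters, the forecast error is therefore centered Gaussian with a convergent variance. Inequality (A.3) holds for every feasible pair, so after rescaling, the limiting variance is at most $\sigma^2V_{h,\delta}$.

Next consider the estimated parameters. There are $\kappa<1$ and $\Delta_T=o_p(1)$ such that, with probability tending to one,
$$
\|\hat F^j\hat B-F^jB\|\le\Delta_T(j+1)\kappa^j\quad\text{for all }j\ge0.
$$
The moment assumptions give variables $U_t$ with $\sup_t\mathbb EU_t<\infty$ such that the true inputs at time $t$ are bounded by $U_t$. Their estimation errors are bounded by $\Delta_TU_t$, after enlarging $\Delta_T$ and $U_t$ if necessary. Estimation therefore changes $\hat W_{T+h}^{MM}$ by at most
$$
O_p(\Delta_T)\sum_j(j+1)\kappa^jU_{T+h-j}=o_p(1).
$$
It also changes the ARX forecast by $o_p(1)$, since $h$ is fixed. Slutsky's theorem gives the coverage claim.

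Finally, under $P^*$, the law of $y_{T+h}$ given $\mathcal F_{T+h}$ is Gaussian with variance $\sigma^2V_h$. An interval of length $\ell$ has conditional coverage at most $2\Phi\{\ell/(2\sigma V_h^{1/2})\}-1$, where $\Phi$ is the standard normal distribution function. This bound is increasing and concave in $\ell\ge0$. By Jensen's inequality, coverage at least $1-\alpha$ requires $\mathbb E\ell\ge2|z_{\alpha/2}|\sigma V_h^{1/2}$. ∎
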